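\documentclass[preprint]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\E{\mathrm{E}}
\def\Ai{\mathrm{Ai}}
\def\Bi{\mathrm{Bi}}
\def\Re{\operatorname{Re}}
\def\Wr{\mathcal{W}}

\begin{document}
\begin{frontmatter}

\title{Limits of closed forms for the lowest priority waiting time in a nonlinear accumulating priority queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kella and Ravner found the Laplace--Stieltjes transform (LST) of the lowest priority waiting time under linear accumulating priorities, and asked whether this can be done for nonlinear ones. We study the question for M/M/1 input and rules under which overtaking is never reversed. Such a rule induces a time change $g$ of the high priority input. If $g$ is smooth and nonlinear and $g(t)/t$ converges as $t\to\infty$, then for almost all arrival and service rates the LST satisfies no algebraic differential equation. For arbitrary $g$ and almost all rates, the LST is algebraic exactly when $g$ is linear, and holonomic exactly when $g$ consists of finitely many linear pieces. An example shows that exceptional rates do occur.
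\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Consider a single server and two classes of work. A particle of class $i$ that has waited $t$ time units has priority $f_i(t)$, where $f_2\le f_1$, and the server always works on the particle of highest priority. This is the accumulating priority (AP) discipline. We assume that overtaking is never reversed. After waiting for a time $t$, a class 2 particle has then been overtaken by the class 1 work that arrived during the first $g(t)$ time units of its wait, for a function $g$ determined by $f_1$ and $f_2$. This paper asks for which $g$ the waiting time of such a particle has a closed form.

Mean waiting times were found for linear $f_i$ in \cite{K1964} and for a common power in \cite{KF1967}, and concave functions were studied in \cite{NA1979}. The LSTs in the linear M/G/1 model are due to \cite{STZ2014}. They were extended in \cite{LSTZ2017} to rules with a \emph{linear proxy}, that is, rules that order customers as some linear rule does. Kella and Ravner \cite{KR2017} obtained the lowest class LST for subordinator inputs by solving a first-passage problem. They observed that this problem can still be formulated when $g$ is nonlinear, and left open whether the LST can then be derived analytically. One such rule has since been solved: the delayed AP queue \cite{MSC2020,BS2020}, in which $g$ has two linear pieces. We know of no earlier impossibility result for AP queues. Transforms have been classified by their differential equations in other models, notably reflected Brownian motion in a quadrant (see \cite{F2026}).

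We show that these positive results are close to the limit, already for Poisson arrivals with a common exponential batch distribution. A formula for general subordinator inputs would have to cover this case. Fix $g$. The following statements hold for Lebesgue almost all arrival and service rates.
\begin{itemize}
\item The waiting time density satisfies no algebraic differential equation on any interval where $g$ is smooth and $g''\ne0$ (Theorem~\ref{thm:density}).
\item If $g$ is smooth and nonlinear and $g(t)/t$ converges as $t\to\infty$, then the LST satisfies no algebraic differential equation (Theorem~\ref{thm:LST}).
\item With no regularity assumption, the LST is algebraic if and only if $g$ is linear. It satisfies a linear differential equation with polynomial coefficients if and only if $g$ consists of finitely many linear pieces (Theorem~\ref{thm:hol}).
\end{itemize}
The second statement excludes every finite expression built from elementary, Bessel or hypergeometric functions by arithmetic, composition, functional inversion and indefinite integration. It applies to a rule as simple as $f_1(t)=t+t^2$, $f_2(t)=t$. The words ``almost all'' cannot be dropped: for any given rates we construct a smooth nonlinear rule whose LST is algebraic (Proposition~\ref{prop:example}).

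The method is as follows. A differential equation for a non-null set of rates yields one for all rates, by analytic continuation. We then drive the rates to a limit in which all that matters about $g$ is that its curvature is non-zero at one point. The equation passes to a formal series that does not depend on $g$. The next section shows that this series satisfies no such equation, and Section~\ref{sec:model} carries out the reduction.

\section{Preliminary technicalities}\label{sec:prelim}

Smooth means $C^\infty$. A smooth function $f$ on an interval is \emph{differentially algebraic} (DA) if $E(t,f,f',\dots,f^{(n)})=0$ for some non-zero polynomial $E$. It is \emph{holonomic} if $E$ can be taken linear and homogeneous in $f,\dots,f^{(n)}$. Analytic DA functions are closed under arithmetic, composition, inversion and integration (see \cite{R1989}). Analytic holonomic functions include the algebraic ones, and are closed under sums, products and algebraic substitutions \cite{S1980}.

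A DA function is analytic on some subinterval. To see this, apply the implicit function theorem to an equation of least degree among those valid on some subinterval. There its derivatives generate a field of finite transcendence degree over $\mathbb C$, so it also satisfies an equation that does not involve $t$. We write such an equation as $E[f]=0$. Let $\Wr_m[f]$ be the Wronskian of all monomials of degree at most $m$ in $f,\dots,f^{(m)}$. Then
\begin{equation}\label{eq:wr}
f\text{ is DA}\quad\Longrightarrow\quad \Wr_m[f]=0\text{ on a subinterval, for some }m .
\end{equation}
Here $\Wr_m$ is a fixed polynomial in $f$ and its derivatives. It is not the zero polynomial, because some analytic functions, such as the Gamma function, are not DA. We will combine \eqref{eq:wr} with the fact that a real analytic function on a connected open set vanishes either identically or on a null set.

Define polynomials $h_k(\delta,v)$ in $v$, with coefficients in $\mathbb Q[\delta,\delta^{-1}]$, by $h_0=1$ and
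\begin{equation}\label{eq:h}
(\partial_v^2-\delta\partial_v)h_k=(\partial_\delta-v)h_{k-1},\qquad h_k(\delta,0)=0,\qquad k\ge1 .
\end{equation}
If $v^i\delta^{-j}$ is given weight $i+j$, then $h_k$ is homogeneous of weight $3k$. Hence $-\partial_vh_k(\delta,0)=c_k\delta^{1-3k}$ for $k\ge1$, with $c_k$ rational. Put $c_0=1$ and
\[
S(\delta)=\sum_{k\ge0}c_k\delta^{1-3k}=\delta-\delta^{-2}+\cdots .
\]
This formal series belongs to Newell's diffusion model of a queue near saturation \cite{N1968}. The role of Airy functions in such parabolic drift problems is known \cite{G1989,Kn2000}. The last step of the next proof uses linearization, a device that goes back at least to Ostrowski \cite{O1920}.

\begin{lemma}\label{lem:S}
There is no non-zero polynomial $E$ with complex coefficients such that $E[S]=0$.
\end{lemma}

\begin{proof}
\emph{Step 1: a family of integrals.} We use standard facts on Airy functions from Chapter 9 of \cite{DLMF}. Let
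\[
B(\sigma)=\Bi(\sigma)+i\Ai(\sigma)=2e^{i\pi/6}\Ai(e^{2\pi i/3}\sigma),\qquad \zeta=\tfrac23\sigma^{3/2}.
\]
For $-\pi\le\arg\sigma\le0$ the function $B$ has no zeros, and
\begin{equation}\label{eq:airy}
|\Ai(\sigma)|\le C(1+|\sigma|)^{-1/4}|e^{-\zeta}|,\qquad |B(\sigma)|\asymp(1+|\sigma|)^{-1/4}|e^{\zeta}| .
\end{equation}
For $k\ge0$ and $\Re s>0$ put
\[
I_k(s)=\frac1\pi\int_{\mathbb R}e^{\sigma s}\frac{(2i\Ai(\sigma))^k}{B(\sigma)^{k+1}}\,d\sigma,\qquad \omega_k=\frac1{3(2k+1)^2}.
\]
Since $\Ai/B$ is not constant, uniqueness of Laplace transforms shows that the $I_k$ are linearly independent.

Let $\Omega=\{|s|\ge1,\ -\pi/3\le\arg s\le0\}$. Call a function \emph{tame} if it is holomorphic near $\Omega$, and it and each of its derivatives grow at most polynomially on $\Omega$. We claim that $e^{-\omega_ks^3}I_k(s)$ is tame.

Let $m=2k+1$, and move the path of integration to the horizontal line through $\sigma_0=s^2/m^2$, which lies in the closed lower half plane. By \eqref{eq:airy} the integrand is at most $C(1+|\sigma|)^{1/4}e^{\Re(\sigma s-m\zeta)}$. Along the line, the exponent has the non-increasing slope $\Re(s-m\sigma^{1/2})$. This slope vanishes at $\sigma_0$, where the exponent equals $\omega_k\Re s^3$, and it is strictly decreasing near $\sigma_0$. By homogeneity and compactness, its modulus at $\sigma_0\pm|s|^2$ is at least $c|s|$ for some $c>0$. This gives the required bound. Derivatives in $s$ only insert powers of $\sigma$.

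We also need the following uniqueness property.
\begin{itemize}
\item[(U)] A tame function that is $O(e^{-c|s|^3})$, with $c>0$, on one of the two rays bounding $\Omega$ vanishes identically.
\end{itemize}
Indeed, $w=s^3+s^{-3}$ maps $\Omega$ onto the lower half plane, and the function becomes bounded after division by a power of $w-i$. A non-zero bounded holomorphic function $f$ on this half plane satisfies $\int_{\mathbb R}\log|f(w)|(1+w^2)^{-1}dw>-\infty$, which rules out such decay.

Put $Y=e^{-s^3/3}I_0$, and $D=\overline Y-Y$ for real $s\ge1$. On the real line $\overline B=B-2i\Ai$, so
\[
\frac1{\overline B}=\sum_{k=0}^{K}\frac{(2i\Ai)^k}{B^{k+1}}+\frac{(2i\Ai)^{K+1}}{B^{K+1}\overline B}.
\]
The last term has the same modulus as the corresponding factor in $I_{K+1}$. Therefore, for every $K\ge0$,
\begin{equation}\label{eq:D}
D(s)=\sum_{k=1}^{K}e^{-s^3/3}I_k(s)+O\big(s^Ce^{(\omega_{K+1}-1/3)s^3}\big),
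\end{equation}
and each derivative of the remainder obeys a bound of the same form. In particular, $D$ and its derivatives are $O(s^Ce^{-8s^3/27})$.

\emph{Step 2: the expansion of $Y$.} We show that, as $s\to+\infty$,
\begin{equation}\label{eq:Yhat}
Y(s)\sim\hat Y(s):=\sum_{k\ge0}2^kc_k(2s)^{1-3k}=2^{1/3}S(2^{2/3}s).
\end{equation}
For $s\ge1$ and $v\ge0$ let
\[
U(s,v)=e^{-sv-s^3/3}\int_{\mathbb R}e^{\sigma s}\Ai(\sigma)\frac{B(\sigma-v)}{B(\sigma)}\,d\sigma,\qquad \mathcal D=\partial_s-\partial_v^2-2s\partial_v .
\]
Airy's equation gives $\mathcal DU=0$. The identities $\int_{\mathbb R} e^{\sigma s}\Ai(\sigma)d\sigma=e^{s^3/3}$ and $\Ai\,B'-\Ai'B=1/\pi$, with one integration by parts, give $U(s,0)=1$ and $-\partial_vU(s,0)=Y(s)$. By \eqref{eq:airy} we have $|B(\sigma-v)|\le C|B(\sigma)|$, so $U=O(e^{-v})$ locally uniformly in $s$.

Let $U_K=e^{-2sv}\sum_{k\le K}2^kh_k(2s,v)$. By \eqref{eq:h} and homogeneity,
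\[
\mathcal DU_K=2^{K+1}e^{-2sv}\big((\partial_\delta-v)h_K\big)(2s,v)=O(s^{-3K-1}e^{-v}).
\]
For $s\ge s_0=3K+2$, the function $w=s^{-3K}(e^{-v}-e^{-2sv})$ satisfies
\[
\mathcal Dw=s^{-3K}\big((2s-1)e^{-v}+2ve^{-2sv}\big)-3Kw/s\ \ge\ s^{-3K}e^{-v}.
\]
The difference $U-U_K$ vanishes at $v=0$, tends to zero as $v\to\infty$, and is $O(w)$ at $s=s_0$. The maximum principle, applied to its real and imaginary parts, gives $|U-U_K|\le Cw$ for $s\ge s_0$. Divide by $v$ and let $v\downarrow0$. Then $Y$ differs from the sum over $k\le K$ in \eqref{eq:Yhat} by $O(s^{1-3K})$. As $K$ is arbitrary, \eqref{eq:Yhat} follows.

\emph{Step 3: from the series to the function.} Suppose that the lemma fails. Since the $c_k$ are real, $E[\hat Y]=0$ for some non-zero real polynomial $E$. We show that $E[Y]=0$.

Write $Y(s)=sF(\tau)$ with $\tau=s^3$. For $s=re^{-i\pi/3}$, substitute $w=e^{2\pi i/3}\sigma$ in $I_0$ and turn the path to the imaginary axis, which \eqref{eq:airy} permits. This gives
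\[
I_0(re^{-i\pi/3})=\frac{e^{-i\pi/3}}{2\pi i}\int_{i\mathbb R}\frac{e^{-wr}}{\Ai(w)}\,dw\ \in\ e^{-i\pi/3}\mathbb R .
\]
So $F$ is real on the negative axis. By reflection it extends, with polynomial growth, to $\{|\tau|>1\}$ cut along the positive axis. Its jump across the cut is $j(\tau)=D(s)/s$, and both $j$ and $j'$ are $O(e^{-\tau/4})$. The Cauchy integral of $j$ has the same jump and is bounded for $|\tau|\ge2$. Hence
\[
F(\tau)=F_0(\tau)+\frac1{2\pi i}\int_1^\infty\frac{j(u)}{u-\tau}\,du,
\]
where $F_0$ is meromorphic at infinity. Expanding $1/(u-\tau)$ shows that in $\Re\tau<0$ the function $F$ has an expansion in powers of $1/\tau$ whose $n$th remainder is at most $C^{n+1}n!\,|\tau|^{-n}$. That is, it has a Gevrey expansion.

This expansion is the same as the one on the positive axis. Otherwise, subtract the common initial terms and multiply by a power of $\tau$. The result has polynomial growth in the lower half plane and different finite limits along its two edges, contrary to the Phragm\'en--Lindel\"of theorems (Section 5.6 of \cite{T1939}).

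Gevrey expansions may be multiplied and differentiated, and a function whose Gevrey expansion is zero is exponentially small (Chapter 4 of \cite{B2000}). Thus $E[\hat Y]=0$ gives $E[Y]=O(e^{-c|s|^3})$ on the ray $\arg s=-\pi/3$. By (U), $E[Y]=0$.

\emph{Step 4: linearization.} Take a non-zero real $E$ of least total degree with $E[Y]=0$, and let
\[
\mathcal L=\sum_j(\partial_jE)[Y]\,\frac{d^j}{ds^j},
\]
where $\partial_jE$ is the partial derivative in the variable that stands for $Y^{(j)}$. The coefficients of $\mathcal L$ are tame, and by minimality they are not all zero. On the real axis we also have $E[\overline Y]=0$, so Taylor's formula gives $\mathcal LD=O(s^Ce^{-16s^3/27})$.

The functions $Z_k=e^{(1/3-\omega_k)s^3}\mathcal L(e^{-s^3/3}I_k)$ are tame. Let $k\ge1$ and suppose that $Z_i=0$ for $1\le i<k$. Then \eqref{eq:D} with $K=k$ gives, on the real axis,
\[
Z_k=O\big(s^Ce^{-7s^3/27}\big)+O\big(s^Ce^{(\omega_{k+1}-\omega_k)s^3}\big),
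\]
so $Z_k=0$ by (U). By induction, $\mathcal L$ annihilates all the linearly independent functions $e^{-s^3/3}I_k$, $k\ge1$. A non-zero linear differential operator cannot do so.
\end{proof}

Apart from the opening definitions and facts, the rest of the paper uses only the recursion \eqref{eq:h} and the statement of Lemma~\ref{lem:S}.

\section{Nonlinear AP queue}\label{sec:model}

The server works at unit rate. The inputs $J_1$ and $J_2$ are independent compound Poisson processes with rates $\lambda_1,\lambda_2>0$ and exponential jumps of mean $1/\mu$. We assume that $\rho=(\lambda_1+\lambda_2)/\mu<1$ and write $\gamma=\mu(1-\rho)$. ``Almost all rates'' refers to Lebesgue measure on these triples $(\lambda_1,\lambda_2,\mu)$. The null set may depend on the rule.

The accumulation functions are continuous, with $f_1$ strictly increasing, $f_2$ non-decreasing, $f_1(0)=f_2(0)=0$ and $f_2\le f_1$. Ties go to the earlier arrival. Tag a class 2 particle that arrives at time $0$. Class 1 work that arrives at time $u>0$ is ahead of it at time $t$ if and only if $u<g(t)$, where
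\[
g(t)=t-f_1^{-1}(f_2(t)).
\]
Throughout we assume that $g$ is non-decreasing, so that overtaking is never reversed. Then $g$ is Lipschitz, with $g(0)=0$ and $0\le g'\le1$. Every such $g$ occurs, for $f_1(t)=t$ and $f_2(t)=t-g(t)$. The rule has a linear proxy exactly when $g(t)=at$, that is, when $f_2(t)=f_1((1-a)t)$.

We call $t_1>0$ a \emph{curved point} if $g$ is smooth near $t_1$ and $g''(t_1)\ne0$. Curved points form an open set. At each of them $g'>0$, since $g'\ge0$ nearby.

\subsection{Lowest priority waiting time}

By Section 2 of \cite{KR2017}, in steady state the tagged particle finds in front of it the stationary workload plus an independent excess of its own batch. For our input this sum $V$ is exponential with rate $\gamma$. The waiting time is
\[
W=\inf\{t\ge0:\ V+J_1(g(t))=t\}.
\]
Let $p$ be its density and $L(\alpha)=\E e^{-\alpha W}$. The LST for a class 2 customer in the ordinary non-preemptive M/M/1 queue is $1-\rho+\rho L$, so our results hold for customers too. For $g(t)=at$ the formula of \cite{KR2017} is the algebraic function
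\begin{equation}\label{eq:lin}
L_a(\alpha)=\frac{\gamma}{\gamma+\varphi_a^{-1}(\alpha)},\qquad \varphi_a(\theta)=\theta-\frac{a\lambda_1\theta}{\mu+\theta}.
\end{equation}

Regard $V$ as a geometric sum of exponential phases of rate $\mu$. Let $q_n(t)$ be the probability that $W>t$ and that $n$ phases are ahead of the tagged particle. Then $p=\mu q_1$ and
\begin{equation}\label{eq:q}
q_n'=\lambda_1g'(q_{n-1}-q_n)+\mu(q_{n+1}-q_n),\qquad q_n(0)=(1-\rho)\rho^{n-1}
\end{equation}
for $n\ge1$, with $q_0=0$.

Now let $Q(t)$ be the length of an auxiliary $\mathrm M_t$/M/1 queue that starts empty, with arrival rate $xg'(t)$ and service rate $y$. The probabilities $F_n(t)=\Pr(Q(t)<n)$ solve
\begin{equation}\label{eq:F}
F_n'=xg'(F_{n-1}-F_n)+y(F_{n+1}-F_n),\qquad F_n(0)=1
\end{equation}
for $n\ge1$, with $F_0=0$. Write $P(t;x,y)=F_1(t)$. Since \eqref{eq:F} is a linear equation in $\ell^\infty$ with a bounded operator, $P$ is entire in $(x,y)$ and $|P|\le e^{2(|x|+|y|)t}$. Where $g$ is smooth, $P$ is smooth in $t$ and its $t$-derivatives are also entire in $(x,y)$.

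Take $x=\lambda_1/\rho$, $y=\mu\rho$ and $b=x-\lambda_1$. Substitution shows that $(1-\rho)\rho^{n-1}e^{-\gamma t+bg(t)}F_n(t)$ solves \eqref{eq:q}. Therefore
\begin{equation}\label{eq:p}
\frac{p(t)}{\gamma}=e^{-\gamma t+bg(t)}P(t;x,y),\qquad \gamma=\frac{by}{x-b}.
\end{equation}
The map from the rates to $(x,y,b)$ is a diffeomorphism onto $\{0<b<x<y+b\}$, so null sets correspond. The right side of \eqref{eq:p} is analytic in $(x,y,b)$ on the whole half space $\{b<x\}$, and it equals $P$ when $b=0$.

\subsection{The density}

The next lemma connects $P$ with $S$. It starts from the uniform acceleration expansion of \cite{Ke1982,M1985}, which we derive in the form that we need.

\begin{lemma}\label{lem:P}
If $t_1$ is a curved point, then the functions $(x,y)\mapsto\partial_t^jP(t_1;x,y)$, $j\ge0$, are algebraically independent over $\mathbb C$.
\end{lemma}

\begin{proof}
\emph{The expansion.} Let $y=1/\varepsilon$ and $x=r/\varepsilon$, where $0<r\le1/4$. Put $\varrho(t)=rg'(t)$ and $\delta=1-\varrho$. The functions $u_n=1-F_n$ satisfy $u_0=1$ and
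\[
\varepsilon u_n'=(\mathcal Au)_n:=\varrho(u_{n-1}-u_n)+u_{n+1}-u_n .
\]
The off-diagonal coefficients of $\mathcal A$ are non-negative, and $\mathcal A2^{-n}\le-\frac142^{-n}$. By comparison, $0\le u_n\le2^{-n}$ at all times.

Fix a compact interval of curved points with left end $t_0$ and with $t_1$ in its interior. Let $\nabla$ be the forward difference in $n$ and $\Delta$ the central second difference. Then $\mathcal A(\varrho^n\pi(n))=\varrho^n(\Delta-\delta\nabla)\pi(n)$. Define polynomials in $n$ by $\pi_0=1$ and
\begin{equation}\label{eq:pi}
(\Delta-\delta\nabla)\pi_k=(\partial_t+n\varrho'/\varrho)\pi_{k-1},\qquad \pi_k|_{n=0}=0,\qquad k\ge1 .
\end{equation}
The error $e_n=u_n-\varrho^n\sum_{k\le K}\varepsilon^k\pi_k(n)$ satisfies $e_0=0$, $e_n(t_0)=O(2^{-n})$ and $\varepsilon e_n'-(\mathcal Ae)_n=O(\varepsilon^{K+1}2^{-n})$. Comparison gives
\[
|e_n(t)|\le C\big(e^{-(t-t_0)/(4\varepsilon)}+\varepsilon^{K+1}\big)2^{-n}.
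\]
By the equation for $e$, each $t$-derivative costs at most a factor $1/\varepsilon$. Since $K$ is arbitrary, for every $j$ we obtain, as $\varepsilon\downarrow0$,
\begin{equation}\label{eq:UA}
\partial_t^jP(t_1)\sim\sum_{k\ge0}\varepsilon^kP_k^{(j)}(t_1),\qquad P_0=\delta,\qquad P_k=-\varrho\,\pi_k(1)\quad(k\ge1).
\end{equation}

\emph{The leading poles.} Let $\mathcal R=\mathbb Q[\varrho,\varrho^{-1},\varrho',\varrho'',\dots]$. Say that an expression has weight at most $w$ if it is an $\mathcal R$-linear combination of terms $n^i\delta^{-j}$ with $i\ge0$, $j\in\mathbb Z$ and $i+j\le w$. We have $\varrho'/\varrho=-\delta'(1+\delta/\varrho)$. So the operator on the right of \eqref{eq:pi} raises weight by at most one, and acts on the top weight as $\delta'(\partial_\delta-n)$. The inverse of the operator on the left is
\[
-\sum_{l\ge0}(\delta^{-1}\nabla^{-1}\Delta)^l\,\delta^{-1}\nabla^{-1},
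\]
where $\nabla^{-1}$ is normalized to vanish at $n=0$ and the sum is finite on polynomials. It raises weight by at most two, and acts on the top weight as the inverse of $\partial_n^2-\delta\partial_n$.

By induction and \eqref{eq:h}, the difference $\pi_k-(\delta')^kh_k(\delta,n)$ has weight at most $3k-1$, and each of its terms contains a factor $n$. Setting $n=1$ and differentiating $j$ times gives
\begin{equation}\label{eq:pole}
P_k^{(j)}\in c_k(\delta')^{k+j}\,\partial_\delta^j\delta^{1-3k}+\delta^{2-3k-j}\mathcal R,\qquad k,j\ge0 .
\end{equation}

\emph{The limit.} Suppose that $E[P](t_1)=0$ for all $(x,y)$, where $E(X_0,\dots,X_l)$ is a non-zero polynomial. Then $E$ vanishes on the formal series \eqref{eq:UA} for every $r\in(0,1/4]$. Their coefficients are rational in $r$, and hence in $\delta=1-rg'(t_1)$. So this is an identity in $\mathbb C(\delta)[[\varepsilon]]$, and we may examine it at $\delta=0$. There the elements of $\mathcal R$ are regular, and $\delta'$ takes the value $\kappa=-g''(t_1)/g'(t_1)\ne0$.

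Substitute $\varepsilon=\delta^3z/\kappa$. By \eqref{eq:pole}, coefficientwise in $z$ as $\delta\to0$,
\[
\delta^{j-1}\sum_k\varepsilon^kP_k^{(j)}(t_1)\ \longrightarrow\ \kappa^jS_j(z),
\]
where the power series $S_j$ is defined by $S_j(\delta^{-3})=\delta^{j-1}S^{(j)}(\delta)$. Give $X_j$ degree $1-j$, and let $E_0\ne0$ be the homogeneous part of $E$ of lowest degree. The limit gives $E_0(S_0,\kappa S_1,\dots,\kappa^lS_l)=0$. By homogeneity $E_0(S,\kappa S',\dots,\kappa^lS^{(l)})=0$, which contradicts Lemma~\ref{lem:S}.
\end{proof}

Suppose that $p$ is DA on an open interval of curved points. By \eqref{eq:wr}, $\Wr_m[p/\gamma](t_1)=0$ for some $m$ and some rational curved point $t_1$. For fixed $m$ and $t_1$ this quantity is analytic on $\{b<x\}$, by \eqref{eq:p}. At $b=0$ it equals $\Wr_m[P](t_1)$, which is not identically zero by Lemma~\ref{lem:P}. So it vanishes only on a null set. There are countably many pairs $(m,t_1)$, and we have proved the following.

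\begin{theorem}\label{thm:density}
For almost all rates, there is no open interval of curved points on which the waiting time density $p$ is DA.
\end{theorem}

\subsection{The transform}

The Laplace transform does not preserve the class of DA functions, so $L$ needs a further argument. Assume that $g$ is nonlinear and smooth on $(0,\infty)$, and that $g(t)/t\to\ell$ as $t\to\infty$.

We first choose a curved point. Pick $t_*$ with $g(t_*)\ne\ell t_*$, and let $\varsigma=\pm1$ be the sign of $g(t_*)-\ell t_*$. For $a$ strictly between $\ell$ and $g(t_*)/t_*$, the function $\varsigma(g(t)-at)$ is zero at $0$, positive at $t_*$, and tends to $-\infty$ linearly. So it attains its maximum in $(0,\infty)$. The maximal value is convex in $a$, and the maximizer is unique wherever this convex function is differentiable. By Sard's theorem, almost every $a$ is also a regular value of $g'$. Fix $a_0$ with both properties, and let $t_1$ be the maximizer. Then $t_1$ is a curved point. For $a$ near $a_0$ the unique maximizer is $t(a)$, where $t(\cdot)$ is the local inverse of $g'$.

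By Lemma~\ref{lem:P} we can fix $x_1,y_1>0$ such that $P_*=P(\cdot\,;x_1,y_1)$ satisfies
\begin{equation}\label{eq:generic}
\Wr_m[P_*](t_1)\ne0\quad\text{for all }m .
\end{equation}
Define
\[
\Lambda(A;b,x,y)=\int_0^\infty e^{-At+bg(t)}P(t;x,y)\,dt ,
\]
so that $L(\alpha)=\gamma\Lambda(\alpha+\gamma;b,x,y)$. This function is holomorphic on the convex domain $\{\Re A>|b|+2|x|+2|y|\}\subset\mathbb C^4$.

Suppose that $L$ is DA for a non-null set of rates. By \eqref{eq:wr} and analyticity in $A$, there is one $m$ for which $\Wr_m[\Lambda]$, with derivatives taken in $A$, vanishes on a subset of $\mathbb R^4$ of positive measure. Hence it vanishes on the whole domain. Consider
\[
\Lambda_1(A,b)=\Lambda(A;b,x_1,y_1),\qquad \Lambda_0(A,b)=\Lambda(A;b,0,y_1)=\int_0^\infty e^{-At+bg(t)}dt .
\]
Since $0\le P_*\le1$, both are real analytic on the half plane $\{A>b\ell\}$, and so both satisfy $\Wr_m=0$ there. Together with their $A$-derivatives they therefore generate a field $\mathcal K$ of finite transcendence degree over $\mathbb R$.

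This field contains $T=-\partial_A\Lambda_0/\Lambda_0$ and $R=\Lambda_1/\Lambda_0$. These are the means of $t$ and of $P_*(t)$ under the probability density proportional to $e^{-At+bg(t)}$. The variance of this density is $-\partial_AT>0$, so $\mathcal K$ is closed under $\mathfrak d=(\partial_AT)^{-1}\partial_A$. Consequently
\begin{equation}\label{eq:rel}
E(R,\mathfrak dR,\dots,\mathfrak d^lR)=0
\end{equation}
for a non-zero real polynomial $E$ whose coefficients depend on neither $A$ nor $b$.

Put $A=ab$ with $a$ near $a_0$, and let $\varsigma b\to\infty$. We remain in the half plane, because $\varsigma(a-\ell)>0$. For each of $\phi(t)=1,\ t,\ P_*(t)$, Laplace's method gives
\[
|b|^{1/2}e^{-b(g(t(a))-at(a))}\int_0^\infty e^{b(g(t)-at)}\phi(t)\,dt\ \longrightarrow\ \phi(t(a))\sqrt{\frac{2\pi}{|g''(t(a))|}} .
\]
This convergence holds with all derivatives in $a$. To see this, split the integral with a smooth cutoff around $t_1$. The outer part and its $a$-derivatives are exponentially small. In the inner part, the Morse lemma with parameter $a$ turns the exponent into $-|b|w^2$. After rescaling $w$, this part equals $\int e^{-w^2}\Phi(a,w|b|^{-1/2})\,dw$, with $\Phi$ smooth and compactly supported in its second argument.

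Thus $T\to t(a)$ and $R\to P_*(t(a))$ with all derivatives in $a$. Since $\mathfrak d=(\partial_aT)^{-1}\partial_a$ and $t'(a)\ne0$, we get $\mathfrak d^jR\to P_*^{(j)}(t(a))$. Now \eqref{eq:rel} gives $E[P_*]=0$ near $t_1$, which contradicts \eqref{eq:generic}. This proves our main result.

\begin{theorem}\label{thm:LST}
Suppose that $g$ is smooth on $(0,\infty)$ and that $g(t)/t$ converges as $t\to\infty$. If $g$ is linear, then $L$ is the algebraic function \eqref{eq:lin}. Otherwise, for almost all rates, $L$ satisfies no algebraic differential equation.
\end{theorem}

Under our standing assumptions, the hypotheses hold whenever $f_1$ and $f_2$ are polynomials with positive derivatives on $(0,\infty)$. Indeed, $g$ is then smooth and algebraic, and $g(t)/t$ is bounded. For example, $f_1(t)=t+t^2$ and $f_2(t)=t$ give $g'(t)=1-(1+4t)^{-1/2}$. For this rule and almost all rates, neither the density nor the LST is DA.

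\subsection{Arbitrary continuous accumulation functions}

We now drop the smoothness assumption. Suppose that $L$ is holonomic for a non-null set of rates. Inverting the Laplace transform, we find one $m$ such that, on a non-null set of rates, the distributions
\[
\partial_t^i\big(t^jp(t)/\gamma\big),\qquad 0\le i,j\le m,
\]
are linearly dependent on $(0,\infty)$. Dependence means that every determinant formed by pairing them with $(m+1)^2$ test functions is zero. By \eqref{eq:p} these determinants are analytic on $\{b<x\}$, so they vanish on all of it.

At $(x,y,b)=(1,0,0)$ the right side of \eqref{eq:p} is $e^{-g(t)}$. Thus $e^{-g}$ is a distributional solution of a non-trivial linear differential equation with polynomial coefficients. It follows that $g$ is analytic except at the finitely many zeros of the leading coefficient. If $g$ had a curved point, then $p$ would be smooth and holonomic near it for a non-null set of rates, contrary to Theorem~\ref{thm:density}. So $g$ consists of finitely many linear pieces. Conversely, for such $g$ the function $L$ is holonomic for all rates, as we check in the appendix.

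Finally, suppose that $g$ consists of finitely many linear pieces and that $L$ is algebraic. Inverting the convergent Puiseux series of $L$ at infinity term by term shows that $p$ is analytic on $(0,\infty)$. But $q_1>0$, so by \eqref{eq:q} the derivative $p'=\mu q_1'$ jumps wherever $g'$ does. Hence $g$ is linear. We have obtained the following classification.

\begin{theorem}\label{thm:hol}
Fix any rule with $g$ non-decreasing. For almost all rates:
\begin{itemize}
\item[(i)] $L$ is algebraic if and only if $g$ is linear;
\item[(ii)] $L$ is holonomic if and only if $g$ is piecewise linear with finitely many pieces.
\end{itemize}
\end{theorem}

\subsection{Exceptional rates}

None of Theorems~\ref{thm:density}--\ref{thm:hol} holds for all rates. In fact, every triple of rates is exceptional for some rule. The construction, which is in the appendix, solves an inverse first-passage problem: it prescribes the law of $W$ and finds $g$.

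\begin{proposition}\label{prop:example}
Fix the rates and $a\in(0,1)$, and let $\beta(\alpha)=\mu/(\mu+\varphi_a^{-1}(\alpha))$. For every sufficiently small $\varepsilon\ne0$ there is a smooth nonlinear $g$, with $g(0)=0$, $0<g'<1$ and $g(t)-at$ bounded, for which $L$ is the algebraic function
\[
L(\alpha)=L_a(\alpha)\big[1-\varepsilon\lambda_1\beta(\alpha)(1-\beta(\alpha))\big].
\]
\end{proposition}

\subsection{Lowest priority among several classes}

Let there be $N$ independent classes with arrival rates $\lambda_i$ and exponential batches of common mean $1/\mu$, where $\sum_i\lambda_i<\mu$. Assume that each pair $(f_i,f_N)$, $i<N$, satisfies our standing assumptions, and let $g_i(t)=t-f_i^{-1}(f_N(t))$. The batches that overtake a class $N$ particle form a Poisson process with mean function $\sum_{i<N}\lambda_ig_i$. So its waiting time is that of a two-class model with
\[
g=\sum_{i<N}w_ig_i,\qquad w_i=\frac{\lambda_i}{\lambda_1+\dots+\lambda_{N-1}} .
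\]
If some $g_i$ is nonlinear, then the weights that make $g$ linear lie in a proper linear subspace. By \eqref{eq:wr}, the rates for which the LST is DA form a Borel set. Theorem~\ref{thm:LST} and Fubini's theorem give the general result.

\begin{theorem}
Suppose that each $g_i$ is smooth on $(0,\infty)$, that each $g_i(t)/t$ converges as $t\to\infty$, and that some $g_i$ is nonlinear. Then for almost all stable $(\lambda_1,\dots,\lambda_N,\mu)$, the LST of the class $N$ waiting time satisfies no algebraic differential equation.
\end{theorem}

\section{Concluding remarks}

Among smooth rules for which $g(t)/t$ converges, those with a linear proxy are the only ones whose lowest class LST is DA for a non-null set of M/M/1 inputs. In this sense the range of accumulation functions in \cite{KR2017,LSTZ2017} cannot be enlarged. Our results do not exclude infinite series, definite integrals that depend on a parameter, or expressions involving non-DA functions such as the Gamma function.

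Two questions remain open. The proofs do not decide any particular triple of rates, and for polynomial accumulation functions the exceptional set may be empty. We also do not know whether, for arbitrary $g$, ``holonomic'' can be replaced by ``DA'' in Theorem~\ref{thm:hol}(ii).

\section*{Appendix}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:hol}(ii)]
Consider a linear piece of $g$ that starts at $t_0$ and has slope $a$. The function $G(z)=\E z^{Q(t_0)}$ is entire. Assume that it is holonomic, as it is for $t_0=0$. Let $P_0(t)$ be the probability that a queue with constant rates $ax$ and $y$, started from the law of $Q(t_0)$, is empty at time $t$. Its generating function $G_t$ satisfies
\[
\partial_tG_t=\omega(z)G_t+y(1-1/z)P_0(t),\qquad \omega(z)=(1-1/z)(axz-y).
\]
Take Laplace transforms, and let $z$ be the root $\xi\in(0,1)$ of $\omega(\xi)=\alpha$. This gives
\[
\int_0^\infty e^{-\alpha t}P_0(t)\,dt=\frac{\xi\,G(\xi)}{y(1-\xi)} .
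\]
Since $\xi$ is algebraic in $\alpha$, this transform is holonomic, and hence so is $P_0$. If the piece has finite length $d$, integration by parts shows that $\int_0^de^{-\alpha t}P_0(t)dt$ is holonomic too. Then so is
\[
G_d(z)=e^{\omega(z)d}\Big(G(z)+y(1-1/z)\int_0^de^{-\omega(z)t}P_0(t)\,dt\Big),
\]
and we can proceed to the next piece. By \eqref{eq:p}, for large $\alpha$ the function $L$ is a finite sum of exponentials times these transforms at shifted arguments. So $L$ is holonomic.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
\emph{An equation that determines $p$.} Let $\eta(\theta)=\lambda_1\theta/(\mu+\theta)\le\theta$. The martingale $\exp\{-\theta(V+J_1(g(t)))+\eta(\theta)g(t)\}$ is at most $1$ up to time $W$. Optional stopping gives
\[
\E e^{-\theta W+\eta(\theta)g(W)}=\gamma/(\gamma+\theta).
\]
Write $g(t)=at+\psi(t)$ with $\psi$ bounded, and take $\theta=\varphi_a^{-1}(\alpha)$, so that $\eta(\theta)=\lambda_1(1-\beta(\alpha))$. Here $\beta$ is the transform of the M/M/1 busy period density
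\[
k(t)=\frac{2\mu}\pi\int_{-1}^1e^{-(\mu+a\lambda_1-2u\sqrt{a\lambda_1\mu})t}\sqrt{1-u^2}\,du .
\]
Let $Hf=\lambda_1(f-k*f)$, and let $p_a$ be the density with transform $L_a$. Expanding $e^{\eta\psi}$ and inverting the transform, we get
\begin{equation}\label{eq:inv}
\sum_{n\ge0}\frac{H^n(\psi^np)}{n!}=p_a .
\end{equation}
The norm of $H$ on $L^1$ is at most $2\lambda_1$. So if $e^{2\lambda_1\|\psi\|_\infty}<2$, then \eqref{eq:inv} has only one solution $p\in L^1$.

\emph{Solving for $\psi$.} We have $|k'|\le Ck$ and $p_a=(1-\rho)k+\rho\,k*p_a$. Also $(k*f)'=\mu f+k'*f$. Hence $p_a$ is smooth and positive, $k*p_a\le p_a/\rho$ and $|p_a'|\le C'p_a$. It follows that
\[
Kh=\frac{k*(hp_a)}{p_a}
\]
is a bounded operator on the Banach algebra $\mathcal B$ of bounded $C^1$ functions on $[0,\infty)$ with bounded derivative. Put $M=\lambda_1(I-K)$ and $w=1-\varepsilon MK1$, and consider the equation
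\begin{equation}\label{eq:psi}
\sum_{n\ge1}\frac{M^{n-1}(\psi^nw)}{n!}=\varepsilon K1 .
\end{equation}
Both sides are analytic in $(\psi,\varepsilon)\in\mathcal B\times\mathbb R$ and vanish at $(0,0)$. There the derivative of the left side in $\psi$ is the identity. For small $\varepsilon\ne0$ the implicit function theorem gives a solution $\psi$ that is small in $\mathcal B$, and $\psi\ne0$ because $K1\ne0$. In particular, we may assume that $0<g'<1$, that $w>0$ and that the uniqueness condition above holds.

Since $M^{n-1}=\lambda_1^{n-1}\big(I-K\sum_{i=0}^{n-2}(I-K)^i\big)$, equation \eqref{eq:psi} can be written as
\[
\frac{w\,(e^{\lambda_1\psi}-1)}{\lambda_1}=Kh,\qquad h=\varepsilon+\sum_{n\ge2}\frac{\lambda_1^{n-1}}{n!}\sum_{i=0}^{n-2}(I-K)^i(\psi^nw).
\]
We have $(Kh)(0)=0$, so $\psi(0)=0$. The function $w$ is smooth, and $K$ maps $C^j[0,d]$ boundedly into $C^{j+1}[0,d]$ for all $j$ and $d$. So $\psi\in C^j$ implies $h\in C^j$, and then $\psi\in C^{j+1}$. Thus $g$ is smooth. It is nonlinear because $\psi$ is bounded and non-zero.

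Finally, apply $M$ to \eqref{eq:psi}, add $w$ to both sides and multiply by $p_a$. Since $p_aMh=H(hp_a)$ for every $h$, this shows that $wp_a$ solves \eqref{eq:inv}. By uniqueness $p=wp_a=p_a-\varepsilon H(k*p_a)$, whose transform is the stated one.
\end{proof}

\begin{thebibliography}{99}

\bibitem{B2000}
W.~Balser. \emph{Formal Power Series and Linear Systems of Meromorphic Ordinary Differential Equations}. Springer, 2000.

\bibitem{BS2020}
B.~Bilodeau and D.~A. Stanford. High-priority expected waiting times in the delayed accumulating priority queue with applications to health care KPIs. arXiv:2001.06054.

\bibitem{F2026}
S.~Franceschi. How to study reflected Brownian motion in a quadrant via kernel functional equations? A short survey. arXiv:2606.06187.

\bibitem{G1989}
P.~Groeneboom. Brownian motion with a parabolic drift and Airy functions. \emph{Probability Theory and Related Fields}, 81:79--109, 1989.

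\bibitem{KR2017}
O.~Kella and L.~Ravner. Lowest priority waiting time distribution in an accumulating priority L\'evy queue. \emph{Operations Research Letters}, 45:40--45, 2017. arXiv:1607.00609.

\bibitem{Ke1982}
J.~B. Keller. Time-dependent queues. \emph{SIAM Review}, 24:401--412, 1982.

\bibitem{K1964}
L.~Kleinrock. A delay dependent queue discipline. \emph{Naval Research Logistics Quarterly}, 11:329--341, 1964.

\bibitem{KF1967}
L.~Kleinrock and R.~P. Finkelstein. Time dependent priority queues. \emph{Operations Research}, 15:104--116, 1967.

\bibitem{Kn2000}
C.~Knessl. Exact and asymptotic solutions to a PDE that arises in time-dependent queues. \emph{Advances in Applied Probability}, 32:256--283, 2000.

\bibitem{LSTZ2017}
N.~Li, D.~A. Stanford, P.~Taylor, and I.~Ziedins. Nonlinear accumulating priority queues with equivalent linear proxies. \emph{Operations Research}, 65:1712--1721, 2017.

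\bibitem{M1985}
W.~A. Massey. Asymptotic analysis of the time dependent M/M/1 queue. \emph{Mathematics of Operations Research}, 10:305--327, 1985.

\bibitem{MSC2020}
M.~Mojalal, D.~A. Stanford, and R.~J. Caron. The lower-class waiting time distribution in the delayed accumulating priority queue. \emph{INFOR}, 58:60--86, 2020.

\bibitem{NA1979}
A.~Netterman and I.~Adiri. A dynamic priority queue with general concave priority functions. \emph{Operations Research}, 27:1088--1100, 1979.

\bibitem{N1968}
G.~F. Newell. Queues with time-dependent arrival rates I: the transition through saturation. \emph{Journal of Applied Probability}, 5:436--451, 1968.

\bibitem{DLMF}
F.~W.~J. Olver, D.~W. Lozier, R.~F. Boisvert, and C.~W. Clark, editors. \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010.

\bibitem{O1920}
A.~Ostrowski. \"Uber Dirichletsche Reihen und algebraische Differentialgleichungen. \emph{Mathematische Zeitschrift}, 8:241--298, 1920.

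\bibitem{R1989}
L.~A. Rubel. A survey of transcendentally transcendental functions. \emph{American Mathematical Monthly}, 96:777--788, 1989.

\bibitem{STZ2014}
D.~A. Stanford, P.~Taylor, and I.~Ziedins. Waiting time distributions in the accumulating priority queue. \emph{Queueing Systems}, 77:297--330, 2014.

\bibitem{S1980}
R.~P. Stanley. Differentiably finite power series. \emph{European Journal of Combinatorics}, 1:175--188, 1980.

\bibitem{T1939}
E.~C. Titchmarsh. \emph{The Theory of Functions}, second edition. Oxford University Press, 1939.

\end{thebibliography}

\end{document}
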